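# A Short Account of Why the Three-Color Algorithm Decides $d$-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nobandegani and Psaromiligkos (2018) modeled human independence judgment by $\mathcal D^\ast$, an asynchronous algorithm in which the nodes of a Bayes net exchange three colors. Their main result states that $\mathcal D^\ast$ decides $d$-separation, stays within the ancestral graph, and obeys bounds on time, messages, and bits. In this work, we give a short, self-contained proof of all six parts of that result, with explicit constants. The proof views $\mathcal D^\ast$ as computing the least upper bound of the initial colors in each connected component of a pruned graph. It also yields the refined bounds on how quickly a dependency is detected, and it does not require messages to arrive in order.

## 1 Introduction

Does a wet lawn tell you anything about the morning traffic? Does it still, once you know that it rained? For a reasoner whose knowledge is organized as a Bayes net, such questions are answered by $d$-separation (Pearl, 1988). Nobandegani and Psaromiligkos (2018), henceforth NP, showed that the nodes of the net can find the answer themselves, with no clock or supervisor, by exchanging the colors green, red, and white. But why should so simple an exchange give the right answer under every schedule?

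NP's proof, the only one we know of, follows the colors along individual paths. It cuts an unblocked path into modules, examines the nodes where the modules meet, and checks six classes of messages arriving from outside the path. Separate arguments then treat three kinds of blocked subpath, the running time, the messages in transit at equilibrium, and the number of replies.

In this work, we follow connected components instead. Three facts suffice:

- $d$-separation is ordinary disconnection in a pruned graph.
- Every color spreads through its component of that graph.
- A message sets off at most three successive replies.

The first fact is known (Darwiche, 2009, Theorem 4.1), and we include a short proof of it. No outside result is assumed. We state the results and compare them with earlier work in the main text, and give the proofs in Appendix A.

## 2 Preliminaries and Notations

Fix a finite directed acyclic graph $G$ and disjoint sets of nodes $\mathbf A,\mathbf B,\mathbf C$, and put $\mathbf Q=\mathbf A\cup\mathbf B\cup\mathbf C$. A *path* has distinct nodes and may traverse edges in either direction, unless it is called directed. Its length is its number of edges, possibly zero. A *collider* of a path is an interior node into which both adjacent path edges point.

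A path is *unblocked* if each of its colliders has a directed path to $\mathbf C$ and none of its other nodes is in $\mathbf C$. The set $\mathbf C$ *$d$-separates* $\mathbf A$ from $\mathbf B$ if no unblocked path joins $\mathbf A$ to $\mathbf B$.

The *ancestral graph* $G_{An}$ is the subgraph induced by $\mathbf Q$ and its ancestors. We write $E_{An}$ for its edge set and $l$ for the length of its longest path.

**Def. 1. (Pruned Graph)** The graph $H$ is obtained from $G_{An}$ by deleting every edge whose tail is in $\mathbf C$.

A shortest directed path to $\mathbf Q$ meets $\mathbf Q$ only at its last node. Therefore:

$(\dagger)$ *A shortest directed path in $G$ from any node of $H$ to $\mathbf Q$ lies in $H$.*

**Def. 2. (Depth)** The *depth* of an edge $\mathbf p\to\mathbf x$ of $H$ is one plus the length of a shortest directed path from $\mathbf x$ to $\mathbf Q$.

By acyclicity, the edge followed by that path is again a path in $G_{An}$. So every depth is at most $l$.

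## 3 The Three-Color Algorithm $\mathcal D^\ast$

A node can be uncolored ($\varnothing$), have one of the three *colors*, or be in the state of *clash* ($\top$). We order these five states by
$$
\varnothing<\text{white}<\text{green}<\top,\qquad \text{white}<\text{red}<\top,
$$
with green and red incomparable, and write $\vee$ for the least upper bound, or *join*. Each of the twelve rules of NP's Color Update Grammar then reads $(s,m)\to s\vee m$.

At time $0$, the nodes of $\mathbf A$, $\mathbf B$, and $\mathbf C$ are green, red, and white, respectively, and send these colors to their parents. All other nodes are uncolored. A node of $\mathbf C$ never sends to its children and discards whatever they send. Subject to this, a node $\mathbf x$ in state $s\ne\top$ handles a message $m$ from $\mathbf y$ as follows, in a single event:

- **(i)** If $s$ is a color other than $m$, then $\mathbf x$ sends $s$ to $\mathbf y$.
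- **(ii)** The state of $\mathbf x$ becomes $s\vee m$. If this is a color different from $s$ (and hence equal to $m$), then $\mathbf x$ sends it to every parent and to every child it has communicated with, except $\mathbf y$.

Here $\mathbf x$ has *communicated* with a neighbor once it has sent that neighbor a message or handled one from it. We call the messages of Step (i) *replies*, and all other messages *announcements*.

**Remark 1.** A clash is the algorithm's verdict that $d$-separation fails. As in NP, only the three colors are ever sent, so a node in state $\top$ absorbs messages silently. We let the other nodes continue. Stopping them at the first clash would only shorten the execution.

We use NP's timing assumption: every message is handled or discarded within a constant time $\tau$ of being sent, queueing included. (In their notation, $\tau=\alpha+\beta$.) *Equilibrium* is reached when no state will change again.

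The following is NP's Proposition 1, with constants in place of its $O(\cdot)$ bounds.

**Proposition 1.** *Every execution of $\mathcal D^\ast$ has the following properties.*

1. *A clash occurs if and only if $\mathbf C$ does not $d$-separate $\mathbf A$ from $\mathbf B$.*
2. *Messages travel only along edges of $G_{An}$.*
3. *By time $2l\tau$, a clash has occurred or equilibrium has been reached.*
4. *Message-passing ends within time $4\tau$ of equilibrium, and $\mathcal D^\ast$ terminates.*
5. *At most $16|E_{An}|$ messages are sent.*
6. *At most $32|E_{An}|$ bits are sent.*

The proof is given in Secs. A-I to A-IV of Appendix A.

### 3.1 High-Level Understanding of the Proof

States change only by taking joins along edges of $H$. Hence no node can rise above the join of the initial states in its component. Unless a clash intervenes, every node also reaches this value: colors travel upward from $\mathbf Q$ until each edge of $H$ has been used, and a used edge carries colors both ways. The value is $\top$ exactly when the component meets both $\mathbf A$ and $\mathbf B$.

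### 3.2 A Note on Termination and Timing

The proof of Statement (5) does not involve $\tau$, so every execution is finite. If messages are only guaranteed to be handled eventually, each execution therefore still obeys some bound $\tau$, and Statement (1) remains true. NP's assumption of first-in first-out channels is never used.

## 4 The Proof in Action: A Case Study

Let $\mathbf A=\{\mathbf a,\mathbf a'\}$, $\mathbf B=\{\mathbf b\}$, and $\mathbf C=\{\mathbf c\}$, and let $G$ have the edges
$$
\mathbf a\leftarrow\mathbf c\to\mathbf b,\qquad
\mathbf a\to\mathbf w\leftarrow\mathbf b,\qquad
\mathbf a\to\mathbf v\leftarrow\mathbf b,\qquad
\mathbf v\to\mathbf a'.
$$
Pruning removes $\mathbf w$ and isolates $\mathbf c$. The other four nodes form one component containing both green and red, so a clash must occur. Indeed, $\mathbf a'$ turns $\mathbf v$ green, and $\mathbf v$ announces green to the red node $\mathbf b$.

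The path $\mathbf a\to\mathbf v\leftarrow\mathbf b$ lies in $H$ and carries messages, although it is blocked. The dependency is witnessed by a different path, $\mathbf a'\leftarrow\mathbf v\leftarrow\mathbf b$. Lemma A.1 shows that such a witness always exists.

## 5 Technical Discussion

Several sequential tests reduce $d$-separation to graph search (Geiger et al., 1989; Lauritzen et al., 1990; Shachter, 1998). The closest to our argument is that of Darwiche (2009), which tests connectivity in $H$. Lemma A.1 is his criterion. The device used in our proof of it, rerouting a path down to $\mathbf A$ or $\mathbf B$, is familiar from the moralization criterion of Lauritzen et al. (1990). Propagating values in a semilattice is likewise standard in data-flow analysis (Kildall, 1973) and in distributed computing (Tel, 2000).

Some ingredients have precursors in NP. They observed that states never recur, and that the order of incoming messages does not affect a node's final state. Both facts are immediate from the join rule. They also traced the exchange white, green, white, green, which is the extreme case of Lemma A.3. Their timing argument has two phases, as ours does, but it holds back green and red until white has spread. Lemma A.2 applies directly to an arbitrary execution.

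The main saving comes from a single invariant about an edge, labeled $(\ast)$ in Sec. A-II. It gives a lower bound on a state, which further messages cannot spoil. Modules and interfering messages therefore need no separate treatment, and correctness and running time are proved together.

The component view also covers a case that NP's argument leaves implicit. They dismiss a collider with no directed path to $\mathbf C$ on the ground that it cannot turn white. As Sec. 4 shows, it can still turn green or red and pass that color on.

The same lemmas explain why dependencies are detected quickly.

**Proposition 2.** *Let $P$ be an unblocked path of length $|P|$ from $\mathbf A$ to $\mathbf B$. Let $\mathcal M$ be a subgraph of $G$ containing $P$ and a directed path from each collider of $P$ to $\mathbf C$. Let $l^d_{\mathcal M}$ be the length of a longest directed path in $\mathcal M$. Then a clash occurs by time $(l^d_{\mathcal M}+|P|)\tau$.*

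The proof is given in Sec. A-V. Taking $\mathcal M=G_{An}$ and $P$ shortest gives NP's Proposition 2. Minimizing over $\mathcal M$ and $P$ gives their Proposition 3, since $l^d_{\mathcal M}$ and $|P|$ are each at most the number of edges of $\mathcal M$.

## 6 General Discussion

No node running $\mathcal D^\ast$ ever checks whether a path is blocked. The rule that a parent speaks to a child only after hearing from it selects the ancestral graph, and the silence of $\mathbf C$ toward its children deletes the remaining unwanted edges. The algorithm thus carries out Darwiche's pruning and his connectivity test at the same time. Like the original analysis, ours assumes reliable channels, and it leaves open how $\mathcal D^\ast$ should be adapted to lost or corrupted messages.

## Appendix A

Throughout, we use two immediate consequences of Steps (i) and (ii). States never decrease. Once a node has sent or handled a message $m$, its state is at least $m$.

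### A-I &nbsp; $d$-Separation as Disconnection

**Lemma A.1.** *Every unblocked path from $\mathbf A$ to $\mathbf B$ lies in $H$. Conversely, if some path in $H$ joins $\mathbf A$ to $\mathbf B$, then some unblocked path does.*

**Proof.** Let $P$ be an unblocked path from $\mathbf A$ to $\mathbf B$. Following its arrows from any of its nodes leads to an endpoint or a collider, so $P$ lies in $G_{An}$. The tail of an edge of $P$ is not a collider, so it is not in $\mathbf C$. Hence $P$ lies in $H$.

For the converse, let $\mathbf A^+$ and $\mathbf B^+$ be the sets of nodes having a directed path in $H$ to $\mathbf A$ and to $\mathbf B$, respectively. Take a shortest path $R$ in $H$ from $\mathbf A^+$ to $\mathbf B^+$. If the two sets meet, choose $R$ to be their last common node in a topological order. The interior nodes of $R$ lie outside $\mathbf A^+\cup\mathbf B^+$, so by $(\dagger)$ each has a directed path to $\mathbf C$.

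Extend $R$ by directed paths in $H$ from its first node to $\mathbf A$ and from its last node to $\mathbf B$. These extensions lie in $\mathbf A^+$ and $\mathbf B^+$, respectively, so they avoid the interior of $R$. By the choice of $R$, they share no node other than a common starting node. The result is therefore a path in $H$ from $\mathbf A$ to $\mathbf B$.

Its colliders are interior nodes of $R$, so they have directed paths to $\mathbf C$. Each of its other nodes is an endpoint or the tail of an edge of $H$, and so is not in $\mathbf C$. The path is unblocked. $\blacksquare$

### A-II &nbsp; The Spread of Colors

**Lemma A.2.** *Let $P$ be a path in $H$ of length $n$ starting at $\mathbf q\in\mathbf Q$, whose edges have depth at most $d$. By time $(d+n)\tau$, either a clash has occurred or the last node of $P$ has a state at least the initial color of $\mathbf q$.*

**Proof.** For neighbors $\mathbf x,\mathbf y$ in $H$, say that $\mathbf x$ *addresses* $\mathbf y$ if $\mathbf y$ is a parent of $\mathbf x$ or $\mathbf x$ has communicated with $\mathbf y$. We claim:

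$(\ast)$ *If at time $t$ the node $\mathbf x$ has color $k$ and addresses $\mathbf y$, then a message $k$ has already been sent between them, in one direction or the other. Hence the state of $\mathbf y$ is at least $k$ by time $t+\tau$.*

This is clear if $\mathbf x$ acquired $k$ from $\mathbf y$, so suppose it did not. If $\mathbf x$ addressed $\mathbf y$ when it acquired $k$, it announced $k$ to $\mathbf y$. Otherwise its first communication with $\mathbf y$ came later, while it had color $k$. In that event it sent $k$, or received $k$, or received another color and replied with $k$. This proves $(\ast)$.

Now suppose that no clash occurs by time $(d+n)\tau$, and let $\mathbf p\to\mathbf x$ be an edge of $P$. By $(\dagger)$, there is a directed path in $H$ from $\mathbf x$ to $\mathbf Q$ of length at most $d-1$. Applying $(\ast)$ backwards along it shows that $\mathbf x$ is colored by time $(d-1)\tau$. By $(\ast)$ again, a message has been sent between $\mathbf x$ and $\mathbf p$ by then.

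So from time $d\tau$ on, the two ends of every edge of $P$ address each other. Starting from $\mathbf q$ at that time, apply $(\ast)$ to the $n$ edges of $P$ in turn. $\blacksquare$

### A-III &nbsp; The Length of an Exchange

Each message draws at most one reply. The messages of an execution therefore split into *exchanges* $m_0,m_1,\dots$, each on a single edge, where $m_0$ is an announcement and $m_{i+1}$ is the reply to $m_i$. By Step (i), consecutive messages of an exchange have different colors.

**Lemma A.3.** *An exchange has at most four messages.*

**Proof.** Suppose that $m_4$ exists. Once $m_1$ has been handled, each end of the edge has sent one of $m_0,m_1$ and handled the other. Both states are then at least $m_0\vee m_1$. The replies $m_3$ and $m_4$ are sent in later events, so both are at least $m_0\vee m_1$. But $m_0\ne m_1$, so $m_0\vee m_1$ is green, red, or $\top$, and at most one color is that large. Hence $m_3=m_4$, a contradiction. $\blacksquare$

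### A-IV &nbsp; Proof of Proposition 1

**Statement (2).** We use induction on the messages sent. A message travels either along an edge used before, or from a colored node to its parent. A colored node is in $\mathbf Q$ or has received an earlier message. So it lies in $G_{An}$, and so do its parents.

**Statements (1) and (3).** For a component $K$ of $H$, let $s_K$ be the join of the initial states of its nodes. By Statement (2) and the rule for $\mathbf C$, messages are handled only along edges of $H$. Each carries a state its sender has held. By induction, every state in $K$ is always at most $s_K$.

Suppose that $\mathbf C$ $d$-separates $\mathbf A$ from $\mathbf B$. By Lemma A.1, no component meets both $\mathbf A$ and $\mathbf B$. So $s_K\neq\top$ for every $K$, and no clash occurs. By Lemma A.2 with $d=l$ and $n\le l$, at time $2l\tau$ every state in $K$ is at least each initial color in $K$. It therefore equals $s_K$ and cannot change again.

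Suppose instead that $d$-separation fails. By Lemma A.1, a path in $H$ joins some $\mathbf a\in\mathbf A$ to some $\mathbf b\in\mathbf B$. Since $\mathbf b$ starts red, it can be at least green only in state $\top$. Lemma A.2 therefore gives a clash by time $2l\tau$.

**Statement (4).** Each state rises at most three times, so equilibrium is reached at some time $T$. Announcements are sent only at time $0$ or at a change of state, hence none after $T$. By Lemma A.3, every exchange is over by time $T+4\tau$.

**Statements (5) and (6).** A node announces on at most two occasions: when it becomes white, and when it becomes green or red. Each edge of $G_{An}$ thus carries at most four exchanges, and by Lemma A.3 at most sixteen messages. Two bits encode a message. $\blacksquare$

### A-V &nbsp; Proof of Proposition 2

By Lemma A.1, $P$ lies in $H$. Starting with any edge of $P$, follow the arrows of $P$ to an endpoint or a collider, and in the second case continue within $\mathcal M$ to $\mathbf C$. This gives a directed path in $\mathcal M$ ending in $\mathbf Q$, so the edge has depth at most $l^d_{\mathcal M}$. The two ends of $P$ start green and red, so Lemma A.2 gives a clash by time $(l^d_{\mathcal M}+|P|)\tau$. $\blacksquare$
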